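\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=3cm,bottom=3cm]{geometry}
\usepackage{hyperref}

\newcommand\K{\mathbb K}
\newcommand\LL{\mathbb L}
\newcommand\E{\mathbb E}
\newcommand\cF{\mathcal F}
\newcommand\cM{\mathcal M}
\newcommand\cO{\mathcal O}
\newcommand\cR{\mathcal R}
\newcommand\fm{\mathfrak m}
\newcommand\Ginv{G_B^{\mathrm{inv}}}
\newcommand\Mult{\mathrm{Mult}}
\DeclareMathOperator{\Mat}{Mat}
\DeclareMathOperator{\GL}{GL}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coroll}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{nota}[thm]{Notation}
\newtheorem{exs}[thm]{Examples}
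\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title[The twist of the operator-valued S-transform]{Inner automorphisms, polynomial identities\\ and the twist of the operator-valued S-transform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the twist in Dykema's formula for the operator-valued S-transform cannot be removed by changing the transform. Over an algebra $B$ with $2\le\dim B<\infty$ in characteristic zero, no multiplicative transform with values in finite matrices of noncommutative power series, each coefficient depending on finitely many moments, determines the distribution. If $B$ is the algebra of $m\times m$ matrices, $m\ge3$, the matrix size needed for the terms of degree at most $n$ to determine the first $n+1$ moments lies between $\exp(cn^{2/3})$ and $\exp(Cn\log\log n/\log n)$ for large $n$. We also answer a question of Ebrahimi-Fard and Ringeard on the pairs for which the twist disappears.
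\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Voiculescu's S-transform \cite{V87} has two properties that make it useful: it determines the distribution of a random variable with nonzero mean, and it turns products of free variables into products of series. For variables with expectations in an algebra $B$, the first property survives, but the second is replaced by Dykema's twisted formula \cite{D06,D07}
\begin{equation}\label{eq:twist}
 S_{ab}=S_b\cdot S_a\circ U_b,\qquad U_b=S_b^{-1}\cdot I\cdot S_b .
\end{equation}
Other proofs of \eqref{eq:twist} are due to Ebrahimi-Fard and Gilliers \cite{EG}, to Speicher \cite{Sp}, and to Ebrahimi-Fard and Ringeard \cite{ER1}, who also studied the group law defined by its right-hand side \cite{ER2}. In this paper we ask how much of the twist can be removed.

One may first keep the transform and restrict the variables. It is shown in \cite[Section 4.2]{ER1} that $S_{ab}=S_b\cdot S_a$ if the cumulant series of $a$ is constant or if the moment series of $b$ commutes with $I$. The converse is left open there. We show that it fails for every $B$ other than the ground field (Corollary \ref{cor:converse}). In a tracial $W^*$-probability space, for instance, the twist disappears as soon as $a$ is free from $B$ with respect to the trace.

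One may also keep all variables and look for a better transform. By an \emph{untwisted transform of size $N$} we mean a rule which attaches to each distribution with invertible mean an invertible $N\times N$ matrix $T_a$ of noncommutative power series, in such a way that
$$
 T_{ab}=T_b\cdot T_a\qquad\text{for $a$ and $b$ free}.
$$
The only regularity we require is that each coefficient be a function of finitely many moments. This covers transforms with values in the multilinear function series over any finite-dimensional algebra. Our main result, Theorem \ref{thm:nogo}, says that if $2\le\dim B<\infty$, then no untwisted transform determines the distribution. For every $N$ we give free variables $a$ and $b$ of mean $1$ such that $ab$ and $ba$ differ in a moment of order at most $4N$, while $T_{ab}=T_{ba}$ for all untwisted transforms of size $N$.

It remains possible to untwist up to a prescribed order. Let $\nu_B(n)$ be the least size of an untwisted transform whose terms of degree at most $n$ determine the moments of order at most $n+1$, as those of the S-transform do. In the scalar case $\nu_B(n)=1$. For the algebra of $m\times m$ matrices with $m\ge3$, we prove that $\nu_B$ has intermediate growth: for large $n$,
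\begin{equation}\label{eq:growth}
 \exp\big(c\,n^{2/3}\big)\ \le\ \nu_B(n)\ \le\ \exp\Big(C\,\frac{n\log\log n}{\log n}\Big).
\end{equation}
For $m=2$ the same holds with $1/2$ in place of $2/3$. We do not close the gap between the two bounds.

The closest earlier results are the following. For commutative $B$, Aagaard showed that the symmetric S-transform, which records only the moments $\E((xa)^n)$, is multiplicative; see \cite{Aa,D06}. For tuples of scalar-valued variables, Nica and Speicher asked whether a multiplicative transform exists \cite[Remark 3.12]{NS}. Friedrich and McKay \cite{FM} proposed to use faithful matrix representations of the truncated convolution groups, without estimating their size. We know of no earlier obstruction that applies to all operator-valued transforms. Ours comes from a normal subgroup of inner automorphisms, an idea which goes back to the proof by Formanek and Procesi that automorphism groups of free groups of rank at least three are not linear \cite{FP}. Non-linearity alone would not suffice here, because our matrices have noncommuting entries.

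\medskip

The paper is organised as follows. Section \ref{sec:special} recalls the setting and answers the question from \cite{ER1}. In Section \ref{sec:untwisted} we linearise untwisted transforms and prove that none is faithful. Section \ref{sec:order} contains the proof of \eqref{eq:growth}, whose lower bound rests on an explicit polynomial identity. The variables used in these two sections are algebraic, and we claim neither positivity nor traciality for them. Appendix \ref{app:positive} complements this with an elementary obstruction for positive random matrices, valid for finite-dimensional noncommutative $C^*$-algebras $B$.

\section{The twisted factorisation and its special cases}\label{sec:special}

\subsection{Multilinear series and distributions}

We use the notation of \cite{ER1}. Let $\K$ be a field of characteristic zero and $B$ a unital $\K$-algebra. An element of $\Mult[[B]]$ is a sequence $f=(f_n)_{n\ge0}$ of multilinear maps $f_n:B^n\to B$. The product is
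$$
 (f\cdot g)_n(x_1,\dots,x_n)=\sum_{k=0}^n f_k(x_1,\dots,x_k)\,g_{n-k}(x_{k+1},\dots,x_n).
$$
If $g_0=0$, the composition $f\circ g$ is obtained by substituting $g$ into every argument of $f$. Its unit is denoted by $I$. The map $f\mapsto f\circ g$ is an algebra morphism, and in formulas composition is performed before multiplication. We put
$$
 \Ginv=\{F\in\Mult[[B]]\mid F_0\in B^\times\},\qquad G^1_B=\{F\in\Ginv\mid F_0=1\}.
$$

Let $a$ belong to a $B$-valued probability space $(\mathcal A,\E)$. Its distribution is given by the moment series $M^a_n(x_1,\dots,x_n)=\E(ax_1a\cdots x_na)$, or equivalently by the free cumulant series $K^a$. If $\E(a)\in B^\times$, its S-transform $S_a\in\Ginv$ is defined by $(IK^a)^{\circ-1}=IS_a$. We call $(M_0^a,\dots,M_n^a)$ the \emph{$n$-jet} of $a$. It consists of the moments of order at most $n+1$, and it carries the same information as the terms of degree at most $n$ of $S_a$.

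Cumulants can be prescribed at will \cite{V95}, \cite[Section 2.6]{NSS}. Hence any two elements of $\Ginv$ are the S-transforms of a pair of free variables.

\begin{thm}[\cite{D07,ER1,ER2}]\label{thm:known}
The formula $F\bullet G=G\cdot F\circ(G^{-1}IG)$ defines a group law on $\Ginv$. If $a$ and $b$ are free with invertible means, then $S_{ab}=S_a\bullet S_b$. Moreover,
\begin{equation}\label{eq:U}
 U_b=(M^bI)\circ(IM^b)^{\circ-1}.
\end{equation}
\end{thm}

\subsection{Pairs for which the twist disappears}

Fix a linear form $\varphi:B\to\K$ with $\varphi(1)=1$. We view it as an element of $\Mult[[B]]$ of degree one, so that $\varphi^n(x_1,\dots,x_n)=\varphi(x_1)\cdots\varphi(x_n)$.

\begin{prop}\label{prop:trace}
Let $a$ and $b$ be free with invertible means. Suppose that $K^a=k(\varphi)$ for a non-constant series $k\in\K[[t]]$. Then $S_{ab}=S_b\cdot S_a$ if and only if
\begin{equation}\label{eq:cyclic}
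 \varphi\big(\E(x_1b\cdots x_nb)\big)=\varphi\big(\E(bx_1\cdots bx_n)\big)
 \qquad\text{for all } n\ge1,\ x_1,\dots,x_n\in B .
\end{equation}
Both conditions are equivalent to $\varphi\circ U_b=\varphi$.
\end{prop}

\begin{proof}
Put $\psi=\varphi\circ U_b$. Condition \eqref{eq:cyclic} reads $\varphi\circ(IM^b)=\varphi\circ(M^bI)$, which by \eqref{eq:U} is equivalent to $\psi=\varphi$.

Let $ts(t)$ be the compositional inverse of $tk(t)$. The series $s$ is not constant, and
$$
 (Ik(\varphi))\circ(Is(\varphi))=Is(\varphi)\,k(\varphi s(\varphi))=I .
$$
Thus $S_a=s(\varphi)$ and $S_{ab}=S_b\cdot s(\psi)$. It remains to show that $s(\psi)=s(\varphi)$ implies $\psi=\varphi$.

Let $m\ge1$ be minimal with $s_m\ne0$. In degree $m$ we get $\psi_1^m=\varphi^m$. Since $\psi_1(1)=1$, evaluation at $(x,1,\dots,1)$ gives $\psi_1=\varphi$. Suppose that $\psi-\varphi$ is nonzero, with lowest term $\chi$ of degree $\ell$. The term of degree $m-1+\ell$ of $s(\psi)-s(\varphi)$ is
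$$
 s_m\sum_{i=0}^{m-1}\varphi^i\chi\varphi^{m-1-i}.
$$
Restrict all forms to a finite-dimensional subspace of $B$ on which $\varphi$ and $\chi$ are nonzero, and expand them in words in a dual basis containing $\varphi$. The lexicographically leading words of the $m$ summands all have the same coefficient. The largest of them cannot cancel in characteristic zero, so $s(\psi)\ne s(\varphi)$.
\end{proof}

\begin{coroll}\label{cor:converse}
If $\dim B\ge2$, there are free variables $a,b$ of mean $1$ such that $S_{ab}=S_b\cdot S_a$, although $K^a$ is not constant and $M^bI\ne IM^b$.
\end{coroll}

\begin{proof}
Take $K^a=K^b=1+\varphi$. Then $S_b=s(\varphi)$ as above, so $\varphi\circ U_b=s(\varphi)^{-1}\varphi\, s(\varphi)=\varphi$, and Proposition \ref{prop:trace} applies. On the other hand, $M^b_1(x)=x+\varphi(x)$. Therefore $(IM^b-M^bI)_2(x,1)=x-\varphi(x)$, which is nonzero for $x\notin\K1$.
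\end{proof}

\begin{rmk}
\begin{enumerate}
\item Let $B$ be a von Neumann subalgebra of a tracial $W^*$-probability space, let $\E$ preserve the trace, and let $\varphi$ be the restriction of the trace to $B$. Then \eqref{eq:cyclic} holds for every $b$. By \cite[Theorem 3.5]{NSS}, $K^a$ has the form $k(\varphi)$ exactly when $a$ is free from $B$ with respect to the trace.
\item Corollary \ref{cor:converse} includes commutative algebras. The identity $U_b=I$ stated for these in \cite[Section 4.2]{ER1} holds in general only after symmetrisation. Indeed, $\Mult[[B]]$ is noncommutative whenever $\dim B\ge2$.
\end{enumerate}
\end{rmk}

\section{Untwisted transforms}\label{sec:untwisted}

From now on $B$ has finite dimension $d\ge2$. We fix a basis $(e_i)$ of $B$, with dual basis $(e_i^*)$.

\subsection{Definition and examples}

\begin{defn}\label{def:transform}
Let $\LL$ be any field of characteristic zero and $X$ any finite alphabet. Let $\cR=\LL\langle\langle X\rangle\rangle$ be the algebra of noncommutative power series, and $\fm$ the ideal of series without constant term. An \emph{untwisted transform of size $N$} is a map $T:\Ginv\to\GL_N(\cR)$ such that
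\begin{enumerate}
\item $T(F\bullet G)=T(G)T(F)$ for all $F,G\in\Ginv$;
\item for every $k$ there is an $m$ such that $T(F)$ modulo $\fm^{k+1}$ depends only on $F_0,\dots,F_m$.
\end{enumerate}
We write $T_a=T(S_a)$, so that (1) means $T_{ab}=T_bT_a$ for free $a$ and $b$.
\end{defn}

The dependence in (2) is arbitrary; it need not be polynomial or continuous. The order of the factors in (1) is immaterial, since $T$ may be replaced by its pointwise inverse.

\begin{exs}\label{ex:transforms}
\begin{enumerate}
\item For a finite-dimensional unital algebra $C$ one has $\Mult[[C]]=C\otimes\K\langle\langle X\rangle\rangle$, where $X$ is a basis of $C^*$. By the regular representation, this algebra embeds in $\Mat_{\dim C}(\K\langle\langle X\rangle\rangle)$. So the definition includes transforms with values in $\Mult[[C]]$, and in particular in $\Mult[[B]]$.
\item The series $\sum_n(S_a)_n(1,\dots,1)t^n$ is an untwisted transform, because $(U_b)_n(1,\dots,1)=\delta_{n,1}$. For commutative $B$ one may replace $1$ by a generic element of $B$. This gives the symmetric S-transform of \cite{Aa}.
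\end{enumerate}
\end{exs}

\subsection{Linearisation}

Write $\cM=\Mult[[B]]$, and let $\cF=\K\langle\langle e_1^*,\dots,e_d^*\rangle\rangle$ be the subalgebra of scalar-valued series. Then $\cM=B\otimes\cF$ and $I=\sum_ie_i\otimes e_i^*$. We denote by $\cM_+$ and $\cF_+$ the series without constant term. Derivations and automorphisms of $\cF$ are assumed continuous for the degree filtration. They act on $\cM$ through the second factor, and they are determined by their value on $I$. In particular, an automorphism $\theta$ acts by $f\mapsto f\circ\theta(I)$.

\begin{nota}
For $F\in\Ginv$, define an operator on $\cM$ by
\begin{equation}\label{eq:rho}
 \rho(F)f=F\cdot f\circ(F^{-1}IF).
\end{equation}
It satisfies $\rho(F\bullet G)=\rho(G)\rho(F)$ and $\rho(F)1=F$. For $P\in\cM_+$, let $D_P$ be the derivation of $\cF$ with $D_PI=IP-PI$. Put $\delta_P=L_P+D_P$, where $L_P$ is left multiplication by $P$.
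\end{nota}

For $\beta\in B$, $\lambda\in B^*$, $p\in\cF_+$ and $f\in\cM$, the definition gives
\begin{equation}\label{eq:D}
 D_{\beta\otimes p}\,\lambda=\lambda(\,\cdot\,\beta)\,p-p\,\lambda(\beta\,\cdot\,),\qquad D_pf=fp-pf .
\end{equation}
For $B=\K^d$, these are the associative versions of the tangential derivations of Alekseev and Torossian \cite{AT}.

\begin{lem}\label{lem:Lie}
The operators $\delta_P$, $P\in\cM_+$, form a Lie algebra, which the exponential maps bijectively onto $\rho(G_B^1)$. For $P\in\cM_+$ and $p,p'\in\cF_+$,
$$
 [\delta_P,\delta_p]=\delta_{D_Pp},\qquad \exp\delta_p=\rho(e^p),\qquad e^p\bullet e^{p'}=e^pe^{p'}.
$$
\end{lem}

\begin{proof}
Consider the operators $L_F\theta$, where $F\in G_B^1$ and $\theta$ is an automorphism of $\cF$ tangent to the identity. They form a prounipotent group. Its Lie algebra consists of the operators $L_P+D$, where $P\in\cM_+$ and $D$ is a derivation of $\cF$ raising the degree. Now $L_F\theta$ commutes with $L_I$ if and only if $F\theta(I)=IF$, that is, $L_F\theta=\rho(F)$. Likewise, $L_P+D$ commutes with $L_I$ if and only if $D=D_P$. The first assertion follows.

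By \eqref{eq:D}, $\delta_p$ is right multiplication by $p$. Composition with $e^{-p}Ie^p$ is the inner automorphism $f\mapsto e^{-p}fe^p$, so $\rho(e^p)$ is right multiplication by $e^p$. This gives the three formulas.
\end{proof}

When proving lower bounds we may enlarge $\LL$ and $X$. We therefore assume there that $\LL$ is algebraically closed and that $|X|\ge2$.

\begin{lem}\label{lem:linear}
Let $T$ be an untwisted transform of size $N$. There is a $\mathbb Q$-linear map $\pi:\cM_+\to\Mat_N(\cR)$ such that
\begin{equation}\label{eq:pi}
 [\pi(P),\pi(p)]=\pi(D_Pp)\qquad\text{for all }P\in\cM_+,\ p\in\cF_+ .
\end{equation}
Moreover, if $p,p'\in\cF_+$ and $\pi(p),\pi(p')$ commute modulo $\fm^{k+1}$, then so do $T(e^p)$ and $T(e^{p'})$.
\end{lem}

\begin{proof}
Fix $k$, and let $m$ be as in Definition \ref{def:transform}. Let $\Gamma$ be the group induced by $\rho(G_B^1)$ on series truncated at degree $m$. By Lemma \ref{lem:Lie}, it is nilpotent and uniquely divisible, and its Lie algebra is formed by the truncated $\delta_P$. The transform induces a homomorphism from $\Gamma$ to $\GL_N(\cR/\fm^{k+1})$, which is a linear algebraic group over $\LL$.

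The Zariski closure $H$ of the image is nilpotent. It is also connected, since a divisible group has no nontrivial finite quotient. Hence $H$ is the direct product of a torus and of the group $H_u$ of its unipotent elements \cite[Theorem 10.6]{Bo}. Projecting gives a homomorphism $\Gamma\to H_u$. By the Malcev correspondence \cite[Chapter 10]{Kh}, every homomorphism of uniquely divisible nilpotent groups comes from a morphism of their Lie algebras over $\mathbb Q$. In our case this morphism sends $\delta_P$ to the logarithm $\pi_k(P)$ of the unipotent part of the image of $\exp\delta_P$.

Morphisms of algebraic groups preserve unipotent parts. So the maps $\pi_k$ are compatible and define $\pi$, and \eqref{eq:pi} follows from Lemma \ref{lem:Lie}. The last assertion holds because two elements of $H$ commute as soon as their unipotent parts do.
\end{proof}

\begin{rmk}\label{rmk:witness}
Suppose that $p,p'\in\cF_+$ are homogeneous and do not commute. Let $a,b$ be free with $S_a=e^p$ and $S_b=e^{p'}$. Both have mean $1$. The lowest term of $S_{ab}-S_{ba}=e^pe^{p'}-e^{p'}e^p$ is $[p,p']$, so $ab$ and $ba$ have different $n$-jets for $n=\deg p+\deg p'$. If nevertheless $\pi(p)$ and $\pi(p')$ commute modulo $\fm^{k+1}$, then $T_{ab}\equiv T_{ba}$ modulo $\fm^{k+1}$. Both of our lower bounds are obtained in this way.
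\end{rmk}

\subsection{The twist cannot be removed}

\begin{lem}\label{lem:forms}
There are $\beta\in B$ and linearly independent forms $x,y\in B^*$ such that $x(\beta\,\cdot\,)=x(\,\cdot\,\beta)=y$.
\end{lem}

\begin{proof}
We first find $\beta\notin\K1$ such that $\ad\beta$ is semisimple. If $B$ contains a non-scalar element with squarefree minimal polynomial, we take this element. Otherwise, by the Jordan decomposition, every element of $B$ is the sum of a scalar and a nilpotent element. The semisimple quotient of $B$ is then $\K$, so $B=\K1\oplus\operatorname{rad}B$. In this case any nonzero element of the last nonzero power of $\operatorname{rad}B$ is central, and we take it as $\beta$.

Now $B=\ker(\ad\beta)\oplus[\beta,B]$, and the first summand contains $1$ and $\beta$. Choose $x$ vanishing on $[\beta,B]$, with $x(1)=0$ and $x(\beta)=1$. Then $y=x(\beta\,\cdot\,)=x(\,\cdot\,\beta)$ satisfies $y(1)=1$, so it is not a multiple of $x$.
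\end{proof}

\begin{thm}\label{thm:nogo}
Let $2\le\dim B<\infty$ and $N\ge1$. There are free variables $a,b$ of mean $1$ such that $ab$ and $ba$ have different $(4N-1)$-jets, while
$$
 T_{ab}=T_{ba}
$$
for every untwisted transform $T$ of size $N$. In particular, no untwisted transform determines the distribution.
\end{thm}

\begin{proof}
Take $\beta,x,y$ from Lemma \ref{lem:forms} and put
$$
 z=xy-yx,\qquad w=D_z^{2N-2}x,\qquad S_a=e^z,\qquad S_b=e^w .
$$
The degrees of $z$ and $w$ add up to $4N-1$. They do not commute, because the word $x(xy)^{2N-1}$ has coefficient $1$ in
$$
 wz-zw=\sum_i(-1)^i\binom{2N-1}{i}z^ixz^{2N-1-i}.
$$
Let $\pi$ be given by Lemma \ref{lem:linear}. We claim that
\begin{equation}\label{eq:nil}
 \pi(z)^N=0 .
\end{equation}
Granting this, \eqref{eq:pi} gives $[\pi(z),\pi(w)]=(\ad\pi(z))^{2N-1}\pi(x)=0$, and Remark \ref{rmk:witness} concludes the proof.

To prove \eqref{eq:nil}, fix $m\ge1$. Let $Y_\chi$, $\chi\in X$, be $m\times m$ matrices whose entries are independent indeterminates $\xi$. By Amitsur's theorem, they lie in a division subring $\mathbb D$ of $\Mat_m(\LL(\xi))$; see \cite[Section 3.2]{Ro}. The substitution $\chi\mapsto tY_\chi$ defines a ring morphism
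$$
 \sigma_m:\cR\longrightarrow\mathbb D((t))\subseteq\Mat_m(\LL'),\qquad\LL'=\LL(\xi)((t)).
$$
No nonzero polynomial vanishes on matrices of all sizes, so $\bigcap_m\ker\sigma_m=0$. Write $\bar P=\sigma_m(\pi(P))\in\Mat_{Nm}(\LL')$.

Let $p\in\cF_+$ and $P=\beta\otimes p$. By \eqref{eq:D} we have $D_Px=yp-py=D_py$. Hence $[\bar P,\bar x]=[\bar p,\bar y]$ by \eqref{eq:pi}, and
\begin{equation}\label{eq:Cartan}
 \Tr\big([\bar y,\bar x]\,\bar p\big)=\Tr\big(\bar x\,[\bar p,\bar y]\big)=\Tr\big(\bar x\,[\bar P,\bar x]\big)=0 .
\end{equation}
Let $\mathfrak l$ be the Lie algebra over $\LL'$ generated by $\bar x$ and $\bar y$. By \eqref{eq:pi}, it is spanned by elements of the form $\bar p$. The radical of its trace form is an ideal, which contains $[\bar y,\bar x]$ by \eqref{eq:Cartan}, and therefore contains $[\mathfrak l,\mathfrak l]$. By Cartan's criterion $\mathfrak l$ is solvable. By Lie's theorem, $\bar z=[\bar y,\bar x]$ is nilpotent.

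Finally, $\bar z$ is an $N\times N$ matrix over the division ring $\mathbb D((t))$. Being nilpotent, it satisfies $\bar z^N=0$. This exponent does not depend on $m$, and \eqref{eq:nil} follows.
\end{proof}

\section{Untwisting up to a given order}\label{sec:order}

\subsection{The size of a transform of finite order}

\begin{defn}
Let $\nu_B(n)$ be the least size of an untwisted transform $T$ such that $T_a$ modulo $\fm^{n+1}$ determines the $n$-jet of $a$. The field $\LL$ and the alphabet $X$ may depend on $n$.
\end{defn}

Since $\LL$ and $X$ are unrestricted, counting parameters gives no lower bound. Theorem \ref{thm:nogo} shows that $\nu_B(n)>(n+1)/4$. Much more is true if $B$ contains \emph{matrix units}, that is, nonzero elements $e_{ij}$ with $e_{ij}e_{kl}=\delta_{jk}e_{il}$. We do not require that $\sum_ie_{ii}=1$.

\begin{thm}\label{thm:lower}
Let $\kappa\in\{1,2\}$, and suppose that the finite-dimensional algebra $B$ contains $(\kappa+1)\times(\kappa+1)$ matrix units. Let $T$ be an untwisted transform of size $N$ such that $T_a$ modulo $\fm^{k+1}$ determines the $n$-jet among variables of mean $1$. Then
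$$
 N(k+1)\ \ge\ 2^{(q^\kappa-2)/4}\qquad\text{for every integer $q\ge1$ with } 2\kappa(2q)^{\kappa+1}<n .
$$
\end{thm}

\begin{thm}\label{thm:upper}
If $2\le d=\dim B<\infty$, then, as $n\to\infty$,
$$
 \log\nu_B(n)\ \le\ (4\log d+o(1))\,\frac{n\log\log n}{\log n}.
$$
\end{thm}

Taking $k=n$ and $q$ maximal in Theorem \ref{thm:lower}, we obtain $\log\nu_B(n)\ge c\,n^{\kappa/(\kappa+1)}$ for large $n$, with an absolute constant $c>0$. Together with Theorem \ref{thm:upper}, this gives \eqref{eq:growth} and the following statement.

\begin{coroll}
For every finite-dimensional noncommutative $C^*$-algebra $B$, the function $\nu_B$ grows faster than every polynomial and more slowly than every exponential.
\end{coroll}

Theorem \ref{thm:lower} is proved in Sections \ref{ssec:ideal}--\ref{ssec:lower}, and Theorem \ref{thm:upper} in Section \ref{ssec:upper}.

\subsection{From Lie ideals to polynomial identities}\label{ssec:ideal}

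Let $A=\LL\langle z_1,\dots,z_{\kappa+1}\rangle$ be the free algebra, and $A_+$ the ideal of polynomials without constant term. A \emph{substitution} is an endomorphism of $A$ which sends every letter into $A_+$. A derivation of $A$ is \emph{admissible} if it sends every letter into $z_1A_+$. Note that $z_1A_+$ is closed under products and under admissible derivations.

\begin{lem}\label{lem:ideal}
Let $\mathfrak k\subseteq A$ be a subspace of codimension at most $c$, where $c\ge1$. Suppose that $[\mathfrak k,A]\subseteq\mathfrak k$ and that $\mathfrak k$ is stable under admissible derivations. Then there is an ideal $J'$ of $A$, stable under substitutions and of codimension at most $2c^2$, such that
$$
 [f(z_1z_1,\dots,z_1z_{\kappa+1}),A]\subseteq\mathfrak k\qquad\text{for all }f\in J'.
$$
\end{lem}

\begin{proof}
The first step is a construction of Herstein \cite[Chapter 1]{He}. Let $\mathcal T=\{u\in A\mid[u,A]\subseteq\mathfrak k\}$. It contains $\mathfrak k$, and it is a subalgebra because $[uv,w]=[u,vw]+[v,wu]$. Let
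$$
 J=\{v\in\mathcal T\mid vA\subseteq\mathcal T\}
$$
be the kernel of the left action of $\mathcal T$ on $A/\mathcal T$. It is a right ideal of $A$ of codimension at most $c+c^2$. It is also a left ideal, since $uvw=vwu+[u,vw]\in\mathcal T$ for $v\in J$ and $u,w\in A$. By the Leibniz rule, $\mathcal T$ and then $J$ are stable under admissible derivations.

For tuples $v_1,\dots,v_\ell\in(z_1A_+)^{\kappa+1}$, let $\partial(v_1,\dots,v_\ell)f$ be the coefficient of $t_1\cdots t_\ell$ in $f(z+\sum_it_iv_i)$, where $z=(z_1,\dots,z_{\kappa+1})$. The operator $\partial(v_0)$ is an admissible derivation, and
$$
 \partial(v_0,v_1,\dots,v_\ell)=\partial(v_0)\,\partial(v_1,\dots,v_\ell)-\sum_{i=1}^\ell\partial(v_1,\dots,\partial(v_0)v_i,\dots,v_\ell).
$$
By induction, all these operators preserve $J$. If $f$ has degree $\ell$ and top homogeneous component $f^{\mathrm{top}}$, then $\partial(v,\dots,v)f=\ell!\,f^{\mathrm{top}}(v)$, with $\ell$ copies of $v$. Therefore
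$$
 J'=\{f\in A\mid f(v)\in J\text{ for all }v\in(z_1A_+)^{\kappa+1}\}
$$
contains the top component of every element of $J$. So its codimension is at most that of $J$. It is an ideal, and it is stable under substitutions because $z_1A_+$ is closed under products. The last assertion follows from $J\subseteq\mathcal T$.
\end{proof}

\subsection{A determinant identity}

An ideal of codimension $c$ contains some nonzero polynomial of degree $O(\log c)$. The difficulty is to find a polynomial of low degree that lies in all the ideals $J'$ at once. As in Formanek's construction of central polynomials \cite{Fo}, we encode words by commutative monomials and use a discriminant.

\begin{nota}
Let $\cO=\LL[s_1,\dots,s_\kappa]$. Define a linear map $\langle\,\cdot\,\rangle:\cO\to A$ by
$$
 \langle s_1^i\rangle=z_1^iz_2\quad\text{if }\kappa=1,\qquad
 \langle s_1^is_2^j\rangle=z_1^iz_2z_1^jz_3\quad\text{if }\kappa=2 .
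$$
Extend it to the polynomial rings $\cO^{\otimes r}$ by $\langle f_1\otimes\dots\otimes f_r\rangle=\langle f_1\rangle\cdots\langle f_r\rangle$. These maps are injective. Let $\cO_q\subset\cO$ be the space of polynomials of degree less than $q$ in each variable. Let $\Delta_q\in\cO_q^{\otimes q^\kappa}$ be the antisymmetrised tensor product of its $q^\kappa$ monomials, taken in some fixed order.
\end{nota}

The degree of $\Delta_{2q}$ is $\kappa(2q)^\kappa(2q-1)/2$. Hence $\langle\Delta_{2q}^2\rangle$ is a nonzero homogeneous polynomial of degree $\kappa(2q)^{\kappa+1}$, with integer coefficients.

\begin{lem}\label{lem:det}
Every ideal $J'$ of $A$ which is stable under substitutions and has codimension less than $2^{q^\kappa-1}$ contains $\langle\Delta_{2q}^2\rangle$.
\end{lem}

\begin{proof}
Put $r=q^\kappa$ and $r'=(2q)^\kappa-r$. The symmetric tensors in $\cO_q^{\otimes r}$ form a space of dimension $\binom{2r-1}{r}\ge2^{r-1}$. So there is a nonzero symmetric $g\in\cO_q^{\otimes r}$ with $\langle g\rangle\in J'$.

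Let $h,h'\in\cO$ and $t\in\LL$, and put $Q=\sum_{\ell=0}^{r'}t^\ell\langle h'\rangle^\ell$. Define a substitution $\theta$, fixing $z_1$, by
\begin{align*}
 &z_2\mapsto\langle h\rangle Q&&\text{if }\kappa=1,\\
 &z_2\mapsto\sum h_{ij}z_1^iz_2z_1^j,\quad z_3\mapsto z_3Q&&\text{if }\kappa=2\text{ and }h=\sum h_{ij}s_1^is_2^j .
\end{align*}
In both cases $\theta\langle f\rangle=\langle fh\rangle Q$ for all $f\in\cO$. The polynomial $Q\,\theta\langle g\rangle$ lies in $J'$ for every $t$. So does its coefficient of $t^{r'}$, which is
$$
 \Big\langle\sum_\sigma\sigma\big((g\,h^{\otimes r})\otimes h'^{\otimes r'}\big)\Big\rangle .
$$
Here $\sigma$ runs over the $(r,r')$-shuffles, acting on the tensor factors. Symmetric tensors are spanned by tensor powers. We conclude that
\begin{equation}\label{eq:shuffle}
 \Big\langle\sum_\sigma\sigma\big((g\otimes1^{\otimes r'})\,\Xi\big)\Big\rangle\in J'
\end{equation}
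for every $\Xi\in\cO^{\otimes(r+r')}$ which is invariant under $\mathfrak S_r\times\mathfrak S_{r'}$.

The product $g\Delta_q$ is antisymmetric and lies in $\cO_{2q}^{\otimes r}$. It is nonzero, since $\cO^{\otimes r}$ is a domain. As $\dim\cO_{2q}=r+r'$, the exterior product is a perfect pairing between the exterior powers of $\cO_{2q}$ of degrees $r$ and $r'$. Hence there is an antisymmetric $\eta\in\cO_{2q}^{\otimes r'}$ with
$$
 \sum_\sigma\sgn(\sigma)\,\sigma\big((g\Delta_q)\otimes\eta\big)=\Delta_{2q}.
$$
Take $\Xi=(\Delta_q\otimes\eta)\,\Delta_{2q}$. Both factors transform by the sign under $\mathfrak S_r\times\mathfrak S_{r'}$, so $\Xi$ is invariant. Since $\sigma\Delta_{2q}=\sgn(\sigma)\Delta_{2q}$, the sum in \eqref{eq:shuffle} equals $\Delta_{2q}^2$.
\end{proof}

\subsection{The lower bound}\label{ssec:lower}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $\lambda\in B^*$ with $\lambda(e_{11})=1$, and define linear forms on $B$ by
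$$
 z_j=\lambda(e_{1,\kappa+1}\,\cdot\,e_{j1}),\qquad1\le j\le\kappa+1 .
$$
For a matrix algebra, these are the entries of the last row. They are linearly independent, since $z_j(e_{\kappa+1,l})=\delta_{jl}$. We may therefore regard polynomials in $A$ with rational coefficients as elements of $\cF$. We have $z_l(\,\cdot\,e_{1j})=\delta_{jl}z_1$ and $z_l(e_{1j}\,\cdot\,)=0$, so \eqref{eq:D} gives
\begin{equation}\label{eq:row}
 D_{e_{1j}\otimes p}\,z_l=\delta_{jl}\,z_1p\qquad\text{for }p\in\cF_+ .
\end{equation}

Let $w$ be obtained from $\langle\Delta_{2q}^2\rangle$ by replacing each $z_j$ with $z_1z_j$. It is nonzero and homogeneous of degree $2\kappa(2q)^{\kappa+1}\le n-1$. All its words begin with $z_1$, so it does not commute with $z_2$. Put $N'=N(k+1)$ and suppose that $N'<2^{(q^\kappa-2)/4}$. We will show that $\pi(w)$ and $\pi(z_2)$ commute modulo $\fm^{k+1}$. By Remark \ref{rmk:witness}, this contradicts the assumption on $T$.

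Let $\omega_1\cdots\omega_k$ be a word in $X$. Let $\sigma_\omega:\cR\to\Mat_{k+1}(\LL)$ be the morphism which sends a letter $\chi$ to the sum of the elementary matrices $E_{i,i+1}$ with $\omega_i=\chi$. The first row of $\sigma_\omega(f)$ lists the coefficients in $f$ of the prefixes of $\omega$. Thus $\bigcap_\omega\ker\sigma_\omega=\fm^{k+1}$, and it suffices to treat one $\omega$ at a time.

Let $\bar\pi:A\to\Mat_{N'}(\LL)$ be the $\LL$-linear map with $\bar\pi(1)=0$ and $\bar\pi(p)=\sigma_\omega(\pi(p))$ for nonempty words $p$. It agrees with $\sigma_\omega\circ\pi$ on the elements of $A_+$ with rational coefficients. Its kernel $\mathfrak k$ has codimension at most $N'^2$. By \eqref{eq:pi}, $\mathfrak k$ is stable under $D_p$ and $D_{e_{1j}\otimes p}$ for all nonempty words $p$. The first fact gives $[\mathfrak k,A]\subseteq\mathfrak k$. The second gives stability under all admissible derivations, by \eqref{eq:row} and linearity.

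Lemma \ref{lem:ideal} now provides an ideal $J'$ of codimension at most $2N'^4<2^{q^\kappa-1}$. By Lemma \ref{lem:det} it contains $\langle\Delta_{2q}^2\rangle$, so $[w,z_2]\in\mathfrak k$. Finally,
$$
 [\bar\pi(z_2),\bar\pi(w)]=\bar\pi(D_{z_2}w)=\bar\pi([w,z_2])=0,
$$
as required.
\end{proof}

\subsection{The upper bound}\label{ssec:upper}

Truncating the representation \eqref{eq:rho} at degree $n$ gives a transform of size about $d^{n+1}$. A much smaller quotient is enough. The reason is that a sequence of length $n$ has at most $n$ intervals of any given length.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\LL=\K(\xi_{ij})$ be the field of rational functions in $nd$ indeterminates, and put $\xi_i=\sum_j\xi_{ij}e_j\in B_\LL=B\otimes\LL$ for $1\le i\le n$. Formula \eqref{eq:rho} lets $\Ginv$ act on $\Mult[[B_\LL]]$. Let $W$ be the $\LL$-span of the linear forms
\begin{equation}\label{eq:forms}
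 f\longmapsto e_j^*\big((\rho(F)f)_m(\xi_1,\dots,\xi_m)\big),\qquad F\in\Ginv,\quad0\le m\le n,\quad1\le j\le d .
\end{equation}
Their common kernel $W^\perp$ is invariant. Let $T(F)$ be the operator induced by $\rho(F)$ on $\Mult[[B_\LL]]/W^\perp$. It depends only on $F_0,\dots,F_n$. So $T$ is an untwisted transform of size $\dim W$, whose entries are constant series. Applying $T(F)$ to the class of $1$ gives the class of $F$, and hence the values $F_m(\xi_1,\dots,\xi_m)$ for $m\le n$. These determine $F_0,\dots,F_n$, because $F$ is defined over $\K$. Thus $\nu_B(n)\le\dim W$.

Fix $m$ and $j$, and expand \eqref{eq:forms}. We obtain a polynomial, whose coefficients are linear forms in $f$ independent of $F$, in the coordinates of
$$
 F_0,\qquad F_0^{-1},\qquad F_\ell(\xi_i,\dots,\xi_{i+\ell-1})\quad(\ell\ge1).
$$
Its degree in the $2d$ coordinates of $F_0^{\pm1}$ is at most $2n+1$. If the coordinates coming from $F_\ell$ are given weight $\ell$, then every monomial has weight at most $n$. For fixed $\ell$, these coordinates are linear functions of $F_\ell$, and they span an $\LL$-vector space of dimension
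$$
 a_\ell\le\min(d^{\ell+1},\,dn).
$$
We choose a basis of each of these spaces and count monomials by their generating series. For every $\varepsilon>0$ this gives
$$
 \dim W\le d(n+1)(2n+2)^{2d}\,e^{\varepsilon n}\prod_{\ell\ge1}(1-e^{-\varepsilon\ell})^{-a_\ell}.
$$
Take $\ell_0=\lfloor\log n/(2\log d)\rfloor$ and $\varepsilon=2\log\ell_0/\ell_0$. We use $-\log(1-e^{-u})\le1/(e^u-1)$, and we treat $\ell\le\ell_0$ and $\ell>\ell_0$ separately. For large $n$, the logarithm of the product is at most
$$
 \frac{d\,\ell_0\sqrt n}{\varepsilon}+2dn\sum_{\ell>\ell_0}e^{-\varepsilon\ell}
 \ \le\ \frac{d\,\ell_0\sqrt n}{\varepsilon}+\frac{2dn}{\varepsilon\ell_0^2}\ =\ o(\varepsilon n).
$$
Therefore $\log\dim W\le(1+o(1))\,\varepsilon n$, which is the stated bound.
\end{proof}

\begin{rmk}
We do not know whether $\log\nu_B(n)=n^{1-o(1)}$ for matrix algebras. For algebras without $2\times2$ matrix units, such as $\K^d$, we have proved only the linear lower bound of Theorem \ref{thm:nogo}.
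\end{rmk}

\appendix

\section{Positive variables in a tracial space}\label{app:positive}

For commutative $B$, the symmetric S-transform of Examples \ref{ex:transforms} is untwisted and still determines the moments $\E(a^m)$. We show that for a noncommutative $C^*$-algebra even the scalar spectral distribution is lost. The argument needs no regularity assumption. Unlike the previous ones, it uses variables with non-scalar means.

Let $B$ be a finite-dimensional noncommutative $C^*$-algebra with a faithful tracial state $\tau$. Let $\mathcal A=B\otimes L^\infty[0,1]$, and let $\E$ be integration. Recall that the elements of $B$ are free over $B$ from every element of $\mathcal A$.

\begin{prop}
Let $a\mapsto T_a\in\GL_N(\cR)$ be any map, defined on the elements of $\mathcal A$ with invertible mean, which depends only on the distribution. Suppose that $T_{ab}=T_bT_a$ whenever $a$ or $b$ belongs to $B^\times$. Then there are positive invertible $a,a'\in\mathcal A$ with $T_a=T_{a'}$ whose spectral distributions with respect to $\tau\circ\E$ are different.
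\end{prop}

\begin{proof}
Choose $2\times2$ matrix units in $B$ with $e_{ij}^*=e_{ji}$. Put $\zeta_j=\exp(2\pi\mathrm i/2^j)$ and $u_j=1+(\zeta_j-1)e_{11}$. Since $u_{j+1}^2=u_j$, the algebras $C_j=\LL[T_{u_j}]$ increase with $j$. Each of them is a finite product of fields, because $T_{u_j}$ has finite order. A nonzero idempotent of $\Mat_N(\cR)$ has a nonzero constant term, so taking constant terms embeds $C_j$ in $\Mat_N(\LL)$. By the Cayley--Hamilton theorem, $\dim C_j\le N$. Hence $C_j=C_{j+1}$ for some $j$. Put $m=2^j$.

For $|\omega|=1$, the element $h(\omega)=2+\omega e_{12}+\bar\omega e_{21}$ is positive and invertible. Let $\omega$ be uniformly distributed on the $m$-th roots of unity. Then $u_jh(\omega)u_j^{-1}=h(\zeta_j\omega)$ has the same distribution as $h(\omega)$. So $T_{h(\omega)}$ commutes with $T_{u_j}$, and therefore with $T_{u_{j+1}}\in C_j$. It follows that $T_{h(\omega)}=T_{h(\omega')}$ for $\omega'=\zeta_{j+1}\omega$. Consequently $T_a=T_{a'}$ for
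$$
 a=h(1)^{1/2}h(\omega)h(1)^{1/2},\qquad a'=h(1)^{1/2}h(\omega')h(1)^{1/2}.
$$

The $2\times2$ corner of $a$ has trace $8+\omega+\omega^{-1}$ and determinant $9$, and $a$ equals $4$ on the complementary corner. Thus $\tau(a^m)$ is a Laurent polynomial in $\omega$ with extreme terms $\tau(e_{11})\omega^{\pm m}$, and $\tau(a'^m)$ is the same polynomial in $\omega'$. For $0<|i|<m$, both $\omega^i$ and $\omega'^i$ have mean zero, while $\omega^m=1$ and $\omega'^m=-1$. Hence $\tau(\E(a^m))-\tau(\E(a'^m))=4\tau(e_{11})\ne0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aa} L.~Aagaard, \emph{A Banach algebra approach to amalgamated R- and S-transforms}, preprint, 2004.

\bibitem{AT} A.~Alekseev, C.~Torossian, \emph{The Kashiwara--Vergne conjecture and Drinfeld's associators}, Ann. of Math. 175 (2012), 415--463.

\bibitem{Bo} A.~Borel, \emph{Linear Algebraic Groups}, 2nd ed., Springer, 1991.

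\bibitem{D06} K.~Dykema, \emph{On the S-transform over a Banach algebra}, J. Funct. Anal. 231 (2006), 90--110.

\bibitem{D07} K.~Dykema, \emph{Multilinear function series and transforms in free probability theory}, Adv. Math. 208 (2007), 351--407.

\bibitem{EG} K.~Ebrahimi-Fard, N.~Gilliers, \emph{On the twisted factorization of the $T$-transform}, arXiv:2105.09639.

\bibitem{ER1} K.~Ebrahimi-Fard, T.~Ringeard, \emph{Planar binary trees, noncrossing partitions and the operator-valued S-transform}, arXiv:2401.14318.

\bibitem{ER2} K.~Ebrahimi-Fard, T.~Ringeard, \emph{A post-group theoretic perspective on the operator-valued S-transform in free probability}, arXiv:2402.16450.

\bibitem{Fo} E.~Formanek, \emph{Central polynomials for matrix rings}, J. Algebra 23 (1972), 129--132.

\bibitem{FP} E.~Formanek, C.~Procesi, \emph{The automorphism group of a free group is not linear}, J. Algebra 149 (1992), 494--499.

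\bibitem{FM} R.~Friedrich, J.~McKay, \emph{The S-transform in arbitrary dimensions}, arXiv:1308.0733.

\bibitem{He} I.~N.~Herstein, \emph{Topics in Ring Theory}, University of Chicago Press, 1969.

\bibitem{Kh} E.~I.~Khukhro, \emph{$p$-Automorphisms of Finite $p$-Groups}, Cambridge University Press, 1998.

\bibitem{NSS} A.~Nica, D.~Shlyakhtenko, R.~Speicher, \emph{Operator-valued distributions. I. Characterizations of freeness}, arXiv:math/0201001.

\bibitem{NS} A.~Nica, R.~Speicher, \emph{On the multiplication of free $n$-tuples of non-commutative random variables}, Amer. J. Math. 118 (1996), 799--837.

\bibitem{Ro} L.~H.~Rowen, \emph{Polynomial Identities in Ring Theory}, Academic Press, 1980.

\bibitem{Sp} R.~Speicher, \emph{A short proof for the twisted multiplicativity property of the operator-valued S-transform}, arXiv:2207.03896.

\bibitem{V87} D.~Voiculescu, \emph{Multiplication of certain non-commuting random variables}, J. Operator Theory 18 (1987), 223--235.

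\bibitem{V95} D.~Voiculescu, \emph{Operations on certain non-commutative operator-valued random variables}, Ast\'erisque 232 (1995), 243--275.

\end{thebibliography}

\end{document}
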